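# Fewest nonzero weights in balanced binary trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Demands are assigned to the $n$ leaves of a balanced binary tree and supplied by non-negative node weights, summed along root-to-leaf paths. Monotonic order of the demands is known to minimize the total weight. We ask which assignment minimizes the *number* of nonzero weights, that is, the number of circuits to be built. Monotonic order can lose a factor of $(1-o(1))\log_2 n$. We give a deterministic $(1+\varepsilon)$-approximation running in time $n^{O(\log(2/\varepsilon))}$, and an exact algorithm running in time $n^{O(\log n)}$. Under the Exponential Time Hypothesis, the exponent of the exact algorithm is optimal up to a constant factor. So is the exponent of the approximation, for sufficiently regular $\varepsilon(n)$ with $1/\varepsilon$ between a fixed power of $\log n$ and $n$. If the demands are specified by multiplicities written in binary, the problem is NP-complete. The results also hold for product constraints, with weights at least 1 and only those above 1 counted.

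**Keywords** Weight allocation · Clock-tree · Signed binary representation · Approximation scheme · Exponential Time Hypothesis

## 1 Motivations

The arrival times of a clock signal can be adjusted by placing delay elements in the clock-tree. An element delays every leaf below it, so one element may serve many modules. Wimer (2016) modeled the elements as non-negative node weights whose root-to-leaf sums must equal given demands. He gave a linear-time allocation of minimum total weight. He also showed that, on a balanced binary tree, demands that may be placed freely are best placed in monotonic order.

Total weight measures the hardware well when the cost of an element is proportional to its delay. If the overhead of inserting an element dominates, the number of elements is what matters. Kim et al. (2013) optimized buffer insertion for a fixed clock-tree. Halman and Wimer (2021) gave a hardness result and an approximation scheme for nonlinear monotone costs. In both works the demands are already attached to the leaves. Here we ask *how the demands should be assigned to the leaves so that the fewest elements supply them*. We know of no earlier treatment of this question.

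The closest problem arises in network switches. If the demands are positive and negative weights are allowed, our question becomes that of finding a smallest longest-prefix-match table that splits an address space into parts of given sizes. Sadeh et al. (2020) solved that problem in polynomial time. Sadeh et al. (2022) bounded the table size by signed binary representations of the part sizes, and we use their viewpoint throughout. A delay cannot be negative, however, and we show that this restriction alone changes the complexity.

Our problem also resembles the seeding of knockout tournaments. Chaudhary et al. (2023) proved NP-hardness for arbitrary match values. They gave an $n^{O(\log n)}$ dynamic program for values that depend only on the winner and the round. Our objective depends on the loser as well, but our exact algorithm uses a similar state space.

Section 2 shows that the worst-case ratio of monotonic order is $(1-o(1))\log n$. Section 3 describes solutions by signed digits and gives the exact algorithm. Section 4 gives the approximation scheme. Sections 5 and 6 prove NP-completeness for binary multiplicities and the lower bounds under the Exponential Time Hypothesis (ETH). Logarithms are to base 2, and $z^+=\max\{z,0\}$.

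## 2 Number of elements under the monotonic assignment

Let $T$ be a balanced binary tree with $n=2^N$ leaves, $N\ge1$. The leaves have height 0 and the root has height $N$. A list of $n$ non-negative demands is given. Its distinct positive values are $\delta_1>\dots>\delta_q$, with multiplicities $m_1,\dots,m_q$. The remaining demands, if any, equal $\delta_{q+1}=0$.

A *solution* consists of an assignment of the demands to the leaves and weights $w(v)\ge0$ whose root-to-leaf sums equal the assigned demands. A node with $w(v)>0$ is an *element*. Denote by $C^*$ the least number of elements in a solution. Product constraints with $w(v)\ge1$ give the same problem after taking logarithms, so only sums are discussed.

Call the sum $f(v)$ of the weights from the root to $v$, inclusive, the *value* of $v$. A solution is equivalently a function $f\ge0$ that never decreases from parent to child and whose leaf values are the demands. A node is an element when its value exceeds that of its parent. The parent value of the root is taken to be 0.

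For a fixed assignment, Wimer's allocation $w^+$ gives each node the smallest demand below it as its value. This also minimizes the number of elements. To see it, start from any allocation and, bottom-up, raise each internal node to the smaller value of its children. A strict raise removes at least one element and creates at most one.

The assignment is a different matter. The monotonic order $(2,2,2,1,1,1,1,0)$ needs five elements, whereas $(2,2,2,0,1,1,1,1)$ needs three. Denote by $C^{\rm mon}$ the number needed by monotonic order.

**Theorem 1** *Always $C^{\rm mon}\le N C^*$. For every $N\ge7$ there are demands with $C^{\rm mon}\ge(N-2\log N-2)\,C^*$.*

*Proof* Each $\delta_j$, $j\le q$, is the value of some element, so $C^*\ge q$. Arrange the demands in decreasing order and apply $w^+$. An element of value $\delta_j$ is the root of a maximal subtree contained in the first $m_1+\dots+m_j$ leaves. These subtrees correspond to the ones in the binary expansion of that number, so there are at most $N$ of them. Hence $C^{\rm mon}\le qN$.

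For the second claim take $h=N-\lceil2\log N\rceil$, $q=2^{N-h}\ge N^2$, $m_1=2^h-1$ and $m_2=\dots=m_q=2^h$. There is one zero demand. Giving each of $\delta_2,\dots,\delta_q$ its own subtree of height $h$ shows that $C^*\le q-1+h$.

In decreasing order, the $j$th subtree of height $h$ has demand $\delta_{j+1}$ at its last leaf and $\delta_j$ at all its other leaves. Each of the $h$ subtrees hanging off the path to that last leaf must contain an element. Thus $C^{\rm mon}\ge qh$, and the ratio is at least $qh/(q+h)\ge h-1$. □

## 3 Optimal assignment by signed digits

We describe a solution by counting the nodes of each value at each height. A *draft* is an array of non-negative integers $a_{i,d}$, $1\le i\le q$, $0\le d\le N+1$, with $a_{i,0}=m_i$ and $a_{i,N+1}=0$. For $0\le d\le N$, define its *digits* and *stocks*, and also its *cost*, by

$$e_{i,d}=a_{i,d}-2a_{i,d+1},\qquad x_{j,d}=\sum_{i\le j}e_{i,d},\qquad C(a)=\sum_{i,d}e_{i,d}^+ .\tag{1}$$

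A draft is a *plan* if all its stocks are non-negative. The digits determine the draft, since

$$a_{i,d}=\sum_{d'\ge d}e_{i,d'}2^{d'-d}.\tag{2}$$

In particular, row $i$ of the digits is a signed binary representation of $m_i$.

**Lemma 1** *A plan $a$ can be converted in polynomial time into a solution with $C(a)$ elements. The minimum cost of a plan is $C^*$, and it is attained by a plan whose digits lie in $\{-1,0,1\}$.*

*Proof* Let $a$ be a plan. Since $x_{q,d}\ge0$, induction on $d$ gives $\sum_{i\le q}a_{i,d}\le2^{N-d}$. Put $a_{q+1,d}=2^{N-d}-\sum_{i\le q}a_{i,d}$. We define $f$ top-down so that exactly $a_{i,d}$ nodes of height $d$ have value $\delta_i$. This determines the value of the root, which contributes $\sum_{i\le q}e_{i,N}^+$ elements.

At height $d<N$, first let every node inherit its parent's value. Then $\delta_i$ is short of $e_{i,d}$ nodes, a negative shortage being a surplus. For the zero value the shortage is $-x_{q,d}\le0$. The prefix sums of the shortages are non-negative and their total is zero. Scanning $i=1,\dots,q+1$, we can therefore match every surplus node with a unit of shortage of a larger value, and raise it to that value. This creates $\sum_{i\le q}e_{i,d}^+$ elements.

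Conversely, take an optimal solution and round every value up to the nearest of $\delta_1,\dots,\delta_{q+1}$. This creates no element. Among the optimal solutions that use only these values, choose one for which $(c_0,\dots,c_N)$ is lexicographically least, where $c_d$ counts the elements of height $d$.

Let $a_{i,d}$ count its nodes of height $d$ and value $\delta_i$. Both children of a node of value at least $\delta_j$ have value at least $\delta_j$, so $a$ is a plan. Moreover, $e_{i,d}$ is the number of elements of height $d$ and value $\delta_i$, minus the number of elements of height $d$ whose parent has value $\delta_i$. Hence $C(a)\le C^*$. It remains to show that each of these two numbers is at most 1.

Suppose that distinct elements $v,v'$ of height $d$ have equal values, or have parents of equal values. Let their parents be $p,p'$, with $f(p)\le f(p')$. In both cases $\min\{f(v),f(v')\}>f(p')$. If $p\ne p'$, exchange the subtree of $v$ with that of the sibling $v''$ of $v'$, carrying the values along. Then raise $f(p')$ to $\min\{f(v),f(v')\}$. The result is a solution.

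In the first case both $v$ and $v'$ cease to be elements, while $v''$ may become one. In the second case at least one of them ceases to be an element, and the status of $v''$ is unchanged. Thus $c_d$ decreases, $c_{d+1}$ increases by at most 1, and the other counts are unchanged. This contradicts the choice of the solution. □

The stock vectors $x_j=(x_{j,0},\dots,x_{j,N})$, starting from $x_0=0$, serve as the states of a dynamic program.

**Lemma 2** *Given $K\ge0$, one can find an optimal solution or determine that $C^*>K$ in time $n^{O(\log(2+K/N))}$. In particular, an optimal solution can be found in time $n^{O(\log n)}$.*

*Proof* We may assume that $K$ is an integer. In a plan of cost at most $K$, each $x_j$ is a non-negative integer vector with coordinate sum at most $K$. The number of such vectors is

$$\binom{K+N+1}{N+1}\le\Bigl(3+\frac{3K}{N+1}\Bigr)^{N+1}=n^{O(\log(2+K/N))}.$$

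Form a graph with a copy of these vectors in each of the layers $0,\dots,q$. Join $x$ in layer $j-1$ to $x'$ in layer $j$ if the digits $x'-x$ give, by (2), a non-negative row with $a_{j,0}=m_j$. The length of this arc is $\sum_d(x'_d-x_d)^+$.

Every path from the zero vector of layer 0 to layer $q$ is a plan, and its length is the plan's cost. Every plan of cost at most $K$ appears as such a path. A shortest path computation proves the first claim. The second follows from $C^*\le n$. □

## 4 Near-optimal assignment of demands

Lemma 2 takes polynomial time when $C^*=O(N)$. For larger $C^*$ we round a linear program. Rounding may make some stocks negative, so we first show that this can be repaired. Each height is charged only for its worst deficit, however many rows suffer from it.

**Lemma 3** *Let a draft $a$ satisfy $x_{j,d}\ge-s_d$ for all $j$ and all $d<N$, where the $s_d$ are non-negative integers. A plan of cost at most $C(a)+2\sum_{d<N}s_d+2N$ can be found in polynomial time.*

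*Proof* Put $k_0=0$ and $k_{d+1}=\lceil(k_d+s_d)/2\rceil$ for $d<N$. Summing the inequalities $2k_{d+1}\le k_d+s_d+1$ gives $\sum_d k_d\le\sum_d s_d+N$. For $0\le d\le N$ define

$$S_{j,d}=\sum_{i\le j}a_{i,d},\qquad S'_{j,d}=(S_{j,d}-k_d)^+,\qquad a'_{j,d}=S'_{j,d}-S'_{j-1,d},$$

and put $a'_{j,N+1}=0$. Then $a'$ is a draft, $a'\le a$, and $\sum_j(a_{j,d}-a'_{j,d})\le k_d$.

Its stocks at height $N$ are non-negative. For $d<N$ we need $S'_{j,d}\ge2S'_{j,d+1}$. This is clear if $S'_{j,d+1}=0$. Otherwise

$$S'_{j,d}\ge S_{j,d}-k_d\ge2S_{j,d+1}-s_d-k_d\ge2(S_{j,d+1}-k_{d+1})=2S'_{j,d+1}.$$

Hence $a'$ is a plan. Finally, its digits satisfy $e'_{i,d}\le e_{i,d}+2(a_{i,d+1}-a'_{i,d+1})$, so $C(a')\le C(a)+2\sum_d k_d$. □

Let $\beta_{i,d}$ be bit $d$ of $m_i$, and write $a_{i,d}=\lfloor m_i/2^d\rfloor+b_{i,d}$. Then $b_{i,0}=b_{i,N+1}=0$ and

$$e_{i,d}=\beta_{i,d}+b_{i,d}-2b_{i,d+1}.\tag{3}$$

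If all digits lie in $\{-1,0,1\}$, induction on $d$ shows that every $b_{i,d}$ is 0 or 1. Define

$$U_{i,d}=\beta_{i,d}(1-b_{i,d+1})+(b_{i,d}-b_{i,d+1})^+,$$
$$V_{i,d}=(1-\beta_{i,d})\,b_{i,d+1}+(b_{i,d+1}-b_{i,d})^+.$$

For all real $b$ we have $U_{i,d}-V_{i,d}=e_{i,d}$. For binary $b$ at most one of the two is nonzero, so $U_{i,d}=e_{i,d}^+$.

Now minimize $\sum U_{i,d}$ over real $b_{i,d}\in[0,1]$ with $b_{i,0}=b_{i,N+1}=0$, subject to non-negativity of the stocks given by (1) and (3). This is a linear program. By Lemma 1 its optimum $L$ is at most $C^*$.

Fix an optimal $b$. Non-negativity of the final stocks gives $\sum V_{i,d}\le\sum U_{i,d}=L$. Also $b_{i,d+1}(1-b_{i,d+1})\le U_{i,d}+V_{i,d}$, whichever value $\beta_{i,d}$ has. Therefore

$$\sum_{i,d}b_{i,d}(1-b_{i,d})\le2L.\tag{4}$$

The variance of the rounding is thus bounded by the cost itself. The next proof combines threshold rounding (Lovász 1983) with the method of conditional expectations (Raghavan 1988). Its potential is of the kind used to prove Doob's maximal inequality.

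**Lemma 4** *For any rational $\lambda>0$, a plan of cost at most $(1+36\lambda)C^*+(2+2/\lambda)N$ can be found deterministically in polynomial time.*

*Proof* For row $i$, draw $\theta$ uniformly from $[0,1)$. Set $\hat b_{i,d}=1$ if $b_{i,d}>\theta$, and $\hat b_{i,d}=0$ otherwise. There are at most $N+1$ possible outcomes. We have $\mathbb E\,\hat b_{i,d}=b_{i,d}$ and $\mathbb E(\hat b_{i,d}-\hat b_{i,d+1})^+=(b_{i,d}-b_{i,d+1})^+$. The expected cost of the rounded row is therefore $\sum_dU_{i,d}$.

The fractional digit exceeds the rounded digit by

$$\xi_{i,d}=(b_{i,d}-\hat b_{i,d})-2(b_{i,d+1}-\hat b_{i,d+1}),$$

which has mean zero. By (4) and the inequality $(u-2v)^2\le3u^2+6v^2$,

$$\sum_{i,d}\mathbb E\,\xi_{i,d}^2\le18L.\tag{5}$$

Process the rows in order. Let $z_d$ be the sum of the errors $\xi_{i,d}$ so far. Let $y_d\ge0$ be the largest value that $z_d$ has taken, including its initial value 0. Put

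$$\Psi=\sum_{d<N}\bigl(z_d^2+(y_d-z_d)^2\bigr).$$

Row $i$ changes $z_d$ to $z_d+\xi_{i,d}$, and changes $y_d-z_d$ to $(y_d-z_d-\xi_{i,d})^+$. A random rounding of that row thus increases $\Psi$ by at most $2\sum_d\mathbb E\,\xi_{i,d}^2$ in expectation.

For each row choose the outcome that minimizes the row's cost plus $\lambda$ times the new value of $\Psi$. By (5), the resulting draft $\hat a$ satisfies

$$C(\hat a)+\lambda\Psi\le(1+36\lambda)L.$$

The fractional stocks are non-negative and the rounded stocks are integers. Lemma 3 therefore applies with $s_d=\lfloor y_d\rfloor$, using the final values $y_d$. Since

$$2y_d\le\frac{\lambda y_d^2}{2}+\frac2\lambda\le\lambda\bigl(z_d^2+(y_d-z_d)^2\bigr)+\frac2\lambda,$$

the repair adds at most $\lambda\Psi+2N/\lambda+2N$ to the cost. □

**Theorem 2** *For $0<\varepsilon\le1$, a solution with at most $(1+\varepsilon)C^*$ elements can be found deterministically in time $n^{O(\log(2/\varepsilon))}$.*

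*Proof* We may assume that $1/\varepsilon$ is an integer. Apply Lemma 2 with $K=292N/\varepsilon^2$, which takes the stated time. If it finds an optimal solution, we are done. Otherwise $C^*>K$. Lemma 4 with $\lambda=\varepsilon/72$ then gives a plan of cost at most

$$(1+\varepsilon/2)C^*+146N/\varepsilon\le(1+\varepsilon)C^*,$$

and Lemma 1 converts it into a solution. □

## 5 Encoding programs by multiplicities

For the lower bound we use the stocks as the memory of a computation. Its choices come from integers that have several shortest signed representations, such as $3=2+1=4-1$. Such representations were counted by Grabner and Heuberger (2006). We prove the facts that we need.

A *representation* of an integer $m$ is a finitely supported integer vector $e=(e_0,e_1,\dots)$ with $\sum_de_d2^d=m$. Its *length* is $\|e\|=\sum_d|e_d|$. Denote the least length by $\nu(m)$, and the unit vector at position $d$ by $u_d$.

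A shortest representation has digits in $\{-1,0,1\}$, since a larger digit can be carried. It has no three consecutive equal nonzero digits, since $1+2+4=8-1$. For even $m$, it consists of the digit 0 followed by a shortest representation of $m/2$. For odd $m$, it consists of $\pm1$ followed by a shortest representation of $(m\mp1)/2$. Thus, for odd $m$,

$$\nu(m)=1+\min\{\nu((m-1)/2),\ \nu((m+1)/2)\}.\tag{6}$$

**Lemma 5** *Let $h\ge3$ and $|m|\le2^{h-3}$. Every shortest representation of $m$ is supported below position $h$. The shortest representations of $2^h+m$ are exactly these vectors plus $u_h$.*

*Proof* Consider a shortest representation of $m$ or of $2^h+m$. Its digits below position $h$ represent some $m'\equiv m\pmod{2^h}$. If $m'\ne m$, then $|m'|\ge7\cdot2^{h-3}$. This forces the digits at $h-1$, $h-2$ and $h-3$ all to equal the sign of $m'$, which is impossible.

Hence $m'=m$, and the remaining digits represent 0 or $2^h$, respectively. The two parts are minimized independently, and the claims follow. □

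Define $P_1=3$ and $P_{r+1}=4P_r+1$. The binary expansion of $P_r$ is $\gamma_r=u_0+u_2+\dots+u_{2r-2}+u_{2r-1}$. Define also

$$g_t=-2u_{2t}-u_{2t+1}+u_{2t+2},\qquad t\ge0.$$

The vectors $g_t$ are linearly independent, and each represents zero.

**Lemma 6** *The shortest representations of $P_r$ are exactly the vectors $\gamma_r+g_t+g_{t+1}+\dots+g_{r-1}$ for $0\le t\le r$, where $t=r$ gives $\gamma_r$.*

*Proof* These $r+1$ vectors are distinct, and $\gamma_r$ has length $r+1$. For $t<r$, the vector has digit $1$ at positions $0,2,\dots,2t-2$ and $2r$. It has digit $-1$ at position $2t$ and at the odd positions from $2t+1$ to $2r-3$. Its length is again $r+1$.

It suffices to prove two statements by induction. First, $\nu(P_r)=r+1$, with exactly $r+1$ shortest representations. Second, $\nu(P_r+1)=r$, with exactly one. Both hold for $r=1$.

Apply (6) to $2P_r+1$, whose two halves are $P_r$ and $P_r+1$. It has least length $r+1$, attained uniquely. The same holds for its double, which is $P_{r+1}+1$. Next, the two halves of $P_{r+1}$ are $2P_r$ and $2P_r+1$. Both have least length $r+1$, attained in $r+1$ ways and in one way, respectively. Thus $P_{r+1}$ has least length $r+2$, attained in $r+2$ ways. □

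A *program* is a sequence of integers with sum zero, called *instructions*. A *run* chooses a shortest representation of each instruction. The run is *accepting* if every partial sum of the chosen vectors is non-negative in every coordinate, and the total is the zero vector.

The threshold $K$ in the next lemma is the signed-digit lower bound of Sadeh et al. (2022, Theorem 5).

**Lemma 7** *Let a program have at most $2^t$ instructions, $t\ge1$, each of absolute value at most $2^{H-3}$, where $H\ge3$. In time polynomial in $2^t$ and $H$, one can construct $q=2^{t+1}-1$ multiplicities with sum $2^N$, where $N=H+8t$, and a number $K\le qN$. They satisfy $C^*\ge K$, with equality if and only if the program has an accepting run.*

*Proof* Pad the program with zeros to obtain instructions $\zeta_1,\dots,\zeta_{2^t}$. Put $m_i=2^H+\zeta_i$ for odd $i$, and $m_i=2^{H+4}+\zeta_i$ for even $i$. Then, for $r=1,\dots,t$ in turn, append $2^{t-r}$ multiplicities

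$$2^h-2^{H+8r-4}-2^{H+8r-8},\tag{7}$$

where $h$ alternates between $H+8r$ and $H+8r+4$, starting with the former.

By Lemma 5, applied twice, (7) displays the unique shortest representation of that number. Also by Lemma 5, choosing shortest representations of all the $m_i$ amounts to choosing a run. The run occupies the positions below $H$, and the digits at positions $H$ and above do not depend on it.

At these upper positions, the first $2^t$ rows deposit $2^{t-1}$ units at each of $H$ and $H+4$. Each round $r$ then consumes exactly the units deposited just before it. The last round leaves a single unit at position $N$. The upper stocks therefore stay non-negative, and $\sum_i m_i=2^N$.

Put $K=\frac12\bigl(1+\sum_i\nu(m_i)\bigr)\le qN$. Since $e^+=(|e|+e)/2$, every plan satisfies

$$C(a)=\tfrac12\Bigl(\sum_i\|e_i\|+\|x_q\|\Bigr)\ge K,$$

where $e_i$ denotes row $i$ of its digits. As $x_q$ represents $2^N$, equality holds exactly when every row is shortest and $x_q=u_N$. Such a plan gives an accepting run.

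Conversely, an accepting run gives shortest rows with non-negative stocks and $x_q=u_N$. Each row has digits in $\{-1,0,1\}$ and leading digit 1, so the numbers (2) are non-negative. These rows form a plan of cost $K$. □

## 6 Hardness of the optimal assignment

We reduce from one-in-three satisfiability, which is NP-complete (Schaefer 1978). Each clause has three literals, exactly one of which must be true.

ETH states that, for some $\eta>0$, 3-SAT on $r$ variables has no deterministic $O(2^{\eta r})$ algorithm (Impagliazzo and Paturi 2001). By the sparsification lemma (Impagliazzo et al. 2001), it implies the same statement with the number of clauses in place of $r$. A clause $a\vee b\vee c$ can be replaced by the one-in-three clauses $(\bar a,y_1,y_2)$, $(b,y_2,y_3)$, $(\bar c,y_3,y_4)$, with new variables $y_1,\dots,y_4$. Hence ETH also excludes, for some $\eta>0$, an $O(2^{\eta s})$ algorithm for one-in-three formulas with $s$ clauses.

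**Lemma 8** *There is a constant $\Gamma\ge1$ with the following property. Let a one-in-three formula have $s\ge2$ clauses, and let $\ell\ge1$ and $N\ge\Gamma(s/\ell+\ell+\log s)$ be integers. In time polynomial in $s$, $N$ and $2^\ell$, one can construct multiplicities with sum $2^N$ and a number $K\le N2^{\Gamma(\ell+\log s)}$. They satisfy $C^*\ge K$, with equality if and only if the formula is satisfiable.*

*Proof* We express the formula by inequalities on counters, implement counters by a program, and apply Lemma 7.

*Inequalities.* Number the variables $1,\dots,p$, where $p\le3s$. Split the clauses into groups $i=0,\dots,k-1$ of at most $\ell$ clauses each, where $k=\lceil s/\ell\rceil$. Within a group, label the clauses $1,4,4^2,\dots$, and let $h_i$ be the sum of the labels.

Let $c_i(y,\sigma)$ be the sum of the clause labels over all literal occurrences in group $i$ that are made true by giving variable $y$ the value $\sigma\in\{0,1\}$. Then $0\le c_i(y,\sigma)<4^\ell$. A clause has at most three true literals, so there are no carries in base 4. Consequently, $(\sigma_y)$ satisfies the formula exactly when $\sum_yc_i(y,\sigma_y)=h_i$ for all $i$.

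Put $D=2k$. Define vectors $v(y,\sigma)$ and $\tau$, with coordinates $0,\dots,D-1$, by

$$v_{2i}=2i\,4^\ell+c_i,\qquad v_{2i+1}=(2i+2)4^\ell-c_i,$$
$$\tau_{2i}=2i\,4^\ell p+h_i,\qquad \tau_{2i+1}=(2i+2)4^\ell p-h_i.$$

The coordinates of each $v(y,\sigma)$ are nondecreasing and lie in $[0,D4^\ell]$. An assignment satisfies the formula if and only if

$$\sum_yv(y,\sigma_y)\ge\tau\quad\text{in every coordinate},\tag{8}$$

and in that case equality holds in (8).

*Counters.* We use counters $R_0,\dots,R_{D+1}$, initially zero. The first $D$ are *data counters*. Write $B=R_D$ and $A=R_{D+1}$.

The operation $\mathrm{Add}(j,j')$ chooses a suffix of $R_j,\dots,R_{j'}$, possibly empty, and adds 1 to each counter in it. We also use tests of the forms $A\ge c$, $B\le c$ and $B-2A\ge c$, with constant $c$. An execution must pass every test and end at a prescribed counter vector $R^*$.

For each $y=1,\dots,p$ in turn, perform the following four steps. Steps 2 and 3 consist of *cycles*. Within a cycle, $\alpha$ denotes the total number of earlier cycles, over all variables; it is known when the sequence is constructed. Put $v_{-1}=0$.

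1. $\mathrm{Add}(D,D)$.
2. For each $j<D$, perform $v_j(y,0)-v_{j-1}(y,0)$ cycles of the form
 $\mathrm{Add}(j,D+1)$; test $B\le\alpha+y$; $\mathrm{Add}(D,D+1)$; test $A\ge\alpha+1$.
3. For each $j<D$, perform $v_j(y,1)-v_{j-1}(y,1)$ cycles of the form
 $\mathrm{Add}(j,D+1)$; test $B-2A\ge y-\alpha-1$; $\mathrm{Add}(D,D+1)$; test $A\ge\alpha+1$.
4. $\mathrm{Add}(D,D)$.

The target $R^*$ has data counters $\tau$, $A=\alpha^*$ and $B=\alpha^*+p$, where $\alpha^*$ is the total number of cycles.

Suppose that $(\sigma_y)$ satisfies the formula. Add $\sigma_y$ to $B$ in step 1 and $1-\sigma_y$ in step 4. Call step 2 *selected* if $\sigma_y=0$, and step 3 selected if $\sigma_y=1$. In each cycle of the selected step, choose the full suffix in the first Add and the empty suffix in the second. In the cycles of the other step, do the opposite.

Every cycle then starts with $A=\alpha$ and $B=\alpha+y-1+\sigma_y$, and substitution shows that all tests hold with equality. Variable $y$ contributes $v(y,\sigma_y)$ to the data counters. The execution ends at $R^*$.

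Conversely, consider any execution that passes the tests and ends at $R^*$. Each cycle starts with $A\ge\alpha$. If its first Add increments a data counter, it also increments $A$, so $A\ge\alpha+1$ at the following test. In step 2, that test then gives $B-A\le y-1$. In step 3, it gives $B-A=(B-2A)+A\ge y$.

But $B-A$ never increases during steps 2 and 3, since every Add there that increments $B$ also increments $A$. Hence, for each $y$, at most one of these two steps increments any data counter. The contribution of $y$ is therefore at most $v(y,\sigma_y)$ in every coordinate, for some $\sigma_y$. This proves (8), so the formula is satisfiable.

*The program.* Put $Q=6pD4^\ell$. This bounds the number of Adds, the number of tests, all counter values, the coordinates of $R^*$, and the absolute values of the test constants. Let $\phi(R)=\sum_jR_jg_j$. This vector is supported on positions $0,\dots,2D+4$, and its coordinates have absolute value at most $2Q$. In particular,

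$$\phi_{2D+4}=A,\qquad\phi_{2D+1}=-B,\qquad\phi_{2D+2}=B-2A.$$

Thus every test has the form $\phi_d(R)\ge c$.

An instruction $\pm2^d$ has the unique shortest representation $\pm u_d$. Begin the program with $2Q$ instructions $2^d$ for each $d\le2D+4$. Implement $\mathrm{Add}(j,j')$ by the instruction $4^jP_{j'-j+1}$. By Lemma 6, its shortest representations are its binary expansion plus the sum of the vectors $g_i$ over an arbitrary suffix of $j,\dots,j'$.

Between operations, the partial sum of a run is therefore $x^\circ+\phi(R)$. Here $x^\circ$ is the sum of the initial deposits and the binary expansions of the Add instructions so far. It does not depend on the run, and its coordinates at positions $0,\dots,2D+4$ lie in $[2Q,3Q]$. These partial sums are always non-negative.

Implement the test $\phi_d(R)\ge c$ by $x^\circ_d+c$ instructions $-2^d$, followed by equally many instructions $2^d$. The partial sums stay non-negative exactly when the test holds.

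Finish with $x^\circ_d+\phi_d(R^*)$ instructions $-2^d$ for each $d\le2D+4$. The total vector is then $\phi(R)-\phi(R^*)$, which is zero exactly when $R=R^*$. In that case the final removals keep all partial sums non-negative. The instructions sum to zero, since $\phi(R^*)$ represents zero. Thus we have a program, and it has an accepting run if and only if the formula is satisfiable.

There are $O(Q^2)$ instructions, each of absolute value at most $2^{2D+4}$. Apply Lemma 7 with $t=O(\log Q)=O(\ell+\log s)$ and $H=N-8t$. For a sufficiently large constant $\Gamma$, we have $H\ge2D+7$, and the stated bound on $K$ holds. □

**Theorem 3** *If $N$ is given in unary and the multiplicities in binary, deciding whether $C^*\le K$ is NP-complete.*

*Proof* A plan is a certificate of polynomial size. For hardness, apply Lemma 8 with $\ell=1$ and $N=O(s)$. □

We return to demands that are listed explicitly, so that $n$ measures the input size.

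**Theorem 4** *Assume ETH. There are constants $c,c'>0$ with the following property. Let $\kappa$ be an integer function, computable in time polynomial in $N$, such that for all large $N$*

$$c'\log N\le\kappa(N)\le N,\qquad\kappa(N+1)\le2\kappa(N).$$

*Put $\varepsilon=2^{-\kappa(N)}$. No deterministic algorithm finds a solution with at most $(1+\varepsilon)C^*$ elements in time $O(n^{c\log(1/\varepsilon)})$. In particular, no deterministic algorithm computes $C^*$ in time $O(n^{c\log n})$.*

*Proof* Take $c'=16\Gamma$. Given a formula with a large number $s$ of clauses, let $N$ be the least integer with $N\kappa(N)\ge32\Gamma^2s$. Write $\kappa=\kappa(N)$. Minimality and the growth condition give $N\kappa\le128\Gamma^2s$. Also $s\le N^2$, so $\Gamma\log s\le\kappa/8$.

Put $\ell=\lfloor\kappa/(4\Gamma)\rfloor\ge\kappa/(8\Gamma)$. Then

$$\Gamma(s/\ell+\ell+\log s)\le N/4+N/4+N/8<N,$$

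so Lemma 8 applies. It gives $K\le N2^{3\kappa/8}<2^\kappa$, that is, $\varepsilon K<1$.

If the formula is satisfiable, a $(1+\varepsilon)$-approximate solution has exactly $K$ elements. Otherwise every solution has more than $K$. Either an approximate solution or the value $C^*$ therefore decides satisfiability.

Writing out the instance takes time $2^{O(N)}=2^{o(s)}$. The assumed algorithm takes time $O(2^{cN\kappa})=O(2^{128c\Gamma^2s})$. For sufficiently small $c$, this contradicts ETH. The last assertion is the case $\kappa(N)=N$. □

The hardness of exact optimization persists if each element costs its weight plus a unit overhead. Scale the demands to be smaller than $1/n$. The total weight of any solution is then less than 1, so $C^*$ is the integer part of the optimal cost.

## Conclusions

On a balanced binary tree, sorting the demands minimizes the total weight but can use almost $\log n$ times too many elements. The least number of elements can be approximated within any fixed factor above 1 in polynomial time. Under ETH, computing it exactly takes time $n^{\Theta(\log n)}$, although the same problem with weights of either sign is polynomial. Our lower bound does not cover constant $\varepsilon$. It remains open whether a $(1+\varepsilon)$-approximation can be found in time $F(\varepsilon)\,n^{O(1)}$ for some function $F$.
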